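# The Awake Complexity of Bounded-Degree Coloring in the SLEEPING Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the SLEEPING variant of the LOCAL model, each node chooses the rounds in which it is awake, and a message is delivered only if its sender and its receiver are both awake. Energy is measured by the maximum number of awake rounds of a node. It is known that $O(\log\Delta+\log^* n)$ awake rounds suffice for $(\Delta+1)$-coloring $n$-node networks of maximum degree $\Delta$. What does it cost to make the energy independent of the size of the network? We show that, for every $\Delta\ge2$ and every $n$ large enough compared to $\Delta$, the awake complexity of $(\Delta+1)$-coloring is exactly $\lfloor\Delta/2\rfloor+2$. The lower bound holds on trees, for randomized algorithms that succeed with high probability, with no limit on time or message size, and for any number of colors depending only on $\Delta$. For arbitrary $n$ and $\Delta$, we show that the awake complexity of $(\Delta+1)$-coloring is $\frac12\min\{\Delta,\log^*n\}\pm O(\log\Delta)$. In particular, at degree $\Delta=\log^*n$, Linial's lower bound holds for awake rounds, with the same leading constant.

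## 1 Introduction

The SLEEPING model [8] describes networks whose nodes save energy by switching themselves off. We use its LOCAL version. The network is an $n$-node graph of maximum degree at most $\Delta$. Each node $v$ has a distinct identifier $\mathrm{ID}(v)\in[M]=\{1,\dots,M\}$, where $M\ge n$ is a fixed polynomial in $n$. A node initially knows its identifier, its numbered ports, and the values $n$, $M$ and $\Delta$. It does not know the identifiers of its neighbors.

Time is divided into synchronous rounds, and all nodes are awake in round 1. In a round, an awake node sends a message of any size through each port, and then receives the messages of its awake neighbors. It then either terminates with an output or chooses the next round in which it will be awake. A sleeping node sends nothing, and messages addressed to it are lost. The *awake complexity* is the largest number of rounds in which a node is awake, counting round 1. The *round complexity* is the round in which the last node terminates.

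### 1.1 Our Results

Dufoulon, Fraigniaud, Rabie, and Zheng [9] solve $(\deg+1)$-list-coloring in $O(\log\log n)$ awake rounds with high probability. They first reduce the degree, and then call an algorithm of Barenboim and Maimon [3] with awake complexity $O(\log\Delta+\log^*n)$. The term $\log^*n$ is spent on shortening the identifiers.

In the LOCAL model this term is unavoidable. In the SLEEPING model it can be avoided: a node may use the identifiers of its neighbors as wake-up times, which takes $O(\Delta)$ awake rounds. One may therefore hope that the two methods combine to give $O(\log\Delta)$ awake rounds. We show that they do not, and we find the best possible bound that is independent of $n$.

Let $\mathrm{Aw}(n,\Delta,q)$ be the least $k$ for which some randomized algorithm has the following guarantee: on every $n$-node graph of maximum degree at most $\Delta$, with probability at least $1-1/n$, it outputs a proper $q$-coloring and has awake complexity at most $k$. The round complexity is unrestricted.

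**Theorem 1.** *There is an absolute constant $c$ such that, whenever $\Delta\ge2$, $q\ge\Delta+1$, and $\log^*n\ge\Delta+\log^*q+c$,*
$$\mathrm{Aw}(n,\Delta,q)=\lfloor\Delta/2\rfloor+2 .$$
*Under the same conditions with $q=\Delta+1$, the awake complexity of $(\deg+1)$-list-coloring is either $\lfloor\Delta/2\rfloor+2$ or $\lfloor\Delta/2\rfloor+3$.*

The next theorem covers all network sizes. Its hidden constants do not depend on $n$, $\Delta$, or $q$.

**Theorem 2.** *Let $\Delta\ge2$ and $\Delta+1\le q\le n$, and let $\lambda=\frac12\min\{\Delta,\ \log^*n-\log^*q\}$. Then:*

- *$\lambda-O(1)\le \mathrm{Aw}(n,\Delta,q)\le\lambda+O(\log\Delta)$, and the same bounds with $q=\Delta+1$ hold for $(\deg+1)$-list-coloring;*
- *$\mathrm{Aw}(n,\Delta,q)=\lambda\pm O(1)$ if $q\ge c'\Delta^2$, where $c'$ is an absolute constant.*

In both theorems the upper bounds are deterministic, and the lower bounds hold on trees with identifiers $1,\dots,n$.

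Taking $\Delta=\log^*n$ shows that $(\Delta+1)$-coloring can require $(\frac12-o(1))\log^*n$ awake rounds. It also shows that no algorithm has awake complexity $o(\Delta)+o(\log^*n)$. Thus, removing the term $\log^*n$ from the bound of [3] makes the dependence on $\Delta$ exponentially worse.

### 1.2 Related Work

In the LOCAL model, 3-coloring a ring takes $\frac12\log^*n-O(1)$ rounds, both deterministically [16] and with randomization [18]. An $O(\Delta^2)$-coloring can be computed in $\frac12\log^*n+O(1)$ rounds [16, 19], and a $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^*n)$ rounds [14]. These lower bounds do not transfer to awake complexity, since a node can hear from arbitrarily distant nodes within three awake rounds [3].

In the SLEEPING model, besides the algorithms of [3, 9], Balliu et al. [2] gave a deterministic coloring algorithm with awake complexity $O(\sqrt{\log n}\,\log^*n)$. The result closest to our upper bound is due to Maimon [17]. By using identifiers as wake-up times, he obtains $O(K)$ awake rounds in graphs of neighborhood independence $K$. Our algorithm is a simple refinement of this method. Since $K\le\Delta$, our lower bound shows that the linear dependence on $K$ is optimal.

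Awake lower bounds are known for global problems such as broadcast and spanning trees [1, 3, 6], and for models with bounded messages; see [10] and the references there. An $\Omega(\Delta)$ bound for maximal matching [20] was recently proved in a different, self-stabilizing model [13]. We know of no published superconstant lower bound for $(\Delta+1)$-coloring in the model studied here.

Our proof borrows several ideas. These are round elimination [16] in two half-steps [4], identifier graphs of high girth [5] obtained by the deletion method [11], sunflowers [12], and derandomization by a union bound [7]. The guards in Lemma 7 are a deterministic form of the argument for paths in [1, 6]. The goal of losing one symmetric direction at a time is inspired by [15]. The new ingredients are a local simulation of sleeping algorithms (Lemma 8) and a form of round elimination for outputs of unbounded range (Lemmas 9 and 10).

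## 2 Coloring Algorithms

This section proves the upper bounds. Let $\delta=\lfloor\Delta/2\rfloor$.

> **Algorithm 1.** $(\Delta+1)$-coloring, code of node $v$.
>
> 1. In round 1, exchange identifiers with all neighbors.
> 2. If at most $\delta$ neighbors have a smaller identifier, then $v$ is *low*. Let $U$ be the set of these neighbors, let $t(\cdot)=1+\mathrm{ID}(\cdot)$, and take the palette $\{1,\dots,\delta+1\}$.
> 3. Otherwise $v$ is *high*. Let $U$ be the set of neighbors with a larger identifier, let $t(\cdot)=M+2-\mathrm{ID}(\cdot)$, and take the palette $\{\delta+2,\dots,\Delta+1\}$.
> 4. For each $u\in U$, wake up in round $t(u)$, and delete from the palette any color announced by $u$.
> 5. Wake up in round $t(v)$, announce and output a remaining color, and terminate.

A low node has $|U|\le\delta$, and a high node has $|U|\le\Delta-\delta-1\le\delta$. In both cases the palette has more than $|U|$ colors, and the node is awake at most $\delta+2$ times. Of two adjacent nodes of the same kind, the later one hears the earlier one. Nodes of different kinds have disjoint palettes. Hence the coloring is proper.

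For $(\deg+1)$-list-coloring, each node uses its list as its palette. The low nodes go first. In round $M+2$ all nodes wake up, and the high nodes delete the colors of their low neighbors. The high nodes then follow their schedule, delayed by $M+1$ rounds. This takes at most $\delta+3$ awake rounds, and completes the upper bounds of Theorem 1.

Both algorithms take $O(M)$ rounds, and they only need adjacent identifiers to differ. So, with one more awake round, the first reduction below lowers their round complexity to $O(\Delta^2\log n)$.

For Theorem 2 we use two known results.

**Lemma 3** ([16, 19]). *In one LOCAL round, a proper $m$-coloring can be deterministically turned into a proper coloring with $O(\Delta^2\log m)$ colors, or with $O(\Delta2^\Delta\log\log m)$ colors, or, if $m=O(\Delta^3)$, with $O(\Delta^2)$ colors.*

**Lemma 4** ([3]; see Lemma 11 in [2]). *Given a proper $m$-coloring, $(\deg+1)$-list-coloring can be solved deterministically with awake complexity $O(\log m)$.*

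Suppose first that $q\ge c'\Delta^2$. Write the second reduction as $m\mapsto\alpha\log\log m$, and apply it as long as $\log\log m\ge\alpha q$. Each application replaces $r=\sqrt m$ by at most $1+\log\log r$. There are therefore at most $\frac12(\log^*n-\log^*q)+O(1)$ applications.

Now $\log\log m\le2^{O(q)}$, so $O(1)$ applications of the first reduction leave $O(\Delta^2\log q)$ colors. If $\log q\le\Delta$, the third reduction leaves $O(\Delta^2)$ colors. Otherwise, there are already only $O(\log^3q)$ colors. For $c'$ large enough, at most $q$ colors remain in both cases.

For smaller $q$, and for list-coloring, compute an $O(\Delta^2)$-coloring in this way and apply Lemma 4. Choosing the better of this method and Algorithm 1 (or its list version) gives the upper bounds of Theorem 2.

## 3 The Lower Bound

The lower bounds in Theorems 1 and 2 both follow from the next statement.

**Theorem 5.** *There is an absolute constant $c_0$ with the following property. Let $q\ge k\ge2$ and $\log^*n\ge2k+\log^*q+c_0$. No randomized algorithm, on every $n$-node tree of maximum degree at most $2k-2$ with identifiers $1,\dots,n$, outputs with probability at least $1-1/n$ a proper $q$-coloring within $k$ awake rounds.*

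For Theorem 1, take $k=\lfloor\Delta/2\rfloor+1$ and $c=c_0+2$. For Theorem 2, take the minimum of this value and $\lfloor\frac12(\log^*n-\log^*q-c_0)\rfloor$; if the minimum is below 2, the claimed bound is trivial. The bounds for list-coloring follow by using the lists $[\deg(v)+1]$.

Throughout the section, $d=k-1$. We think of a node as having an outgoing and an incoming edge in each of $d$ directions. Two neighbors are *staggered* if the $a$-th awake round of one is the $b$-th awake round of the other, for some $a\ne b$. The proof has three steps.

- First, we remove randomness and pass to trees that are much smaller than $n$.
- Second, we simulate the algorithm in $k+1$ LOCAL rounds. The simulation outputs wake-up times and a coloring that is proper on every edge whose endpoints are not staggered.
- Third, we use round elimination to find a node that has a neighbor of its own color in each of the $d$ directions. These $d$ neighbors must all be staggered with it, and they define a forest with $d$ edges on its $k-1$ awake rounds after round 1. This is impossible, as $d=k-1$.

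### 3.1 Deterministic Protocols on Small Trees

A *history* of length $i\in\{0,\dots,k\}$ consists of an identifier, a set of ports, and, for each $j\in[i]$ and each port, the message received there in the $j$-th awake round. We write $\bot$ for the absence of a message.

A *$k$-protocol* maps each history of length $i<k$ to the next awake round and to the messages sent in that round. It maps each history of length $k$ to a color in $[q]$. A history $h$ of length $i$ thus determines the rounds $1=\tau_1(h)<\dots<\tau_{\min\{i+1,k\}}(h)$ and the messages sent in them.

Any deterministic algorithm yields a $k$-protocol. Stop every node after $k$ awake rounds, give silent extra awake rounds to nodes that terminate earlier, and fill in undefined behavior arbitrarily. This preserves the outputs of every execution with awake complexity at most $k$. A protocol can be executed on any tree, even one with repeated identifiers.

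**Lemma 6.** *Let $N'=(3^k+2)N+1$ and $n\ge2^{N'^3}$. Suppose that an algorithm of the kind excluded by Theorem 5 exists. Then some $k$-protocol properly $q$-colors every tree that has at least two nodes, maximum degree at most $2d$, and distinct identifiers in $[N]$.*

To prove this, we hide the missing nodes behind paths that no information can cross. In the next lemma, every node has port 1 on its left and port 2 on its right. The two outer ports of the path receive arbitrary messages from outside.

**Lemma 7.** *Fix a $k$-protocol and $0\le i\le k$. Any $3^i$ identifiers can be arranged in a path containing a node, called the guard, whose history of length $i$ does not depend on the messages from outside.*

*Proof.* The case $i=0$ is trivial. For the step from $i$ to $i+1$, build three paths with $3^i$ identifiers each. Each guard has a fixed $(i+1)$-th awake round. Let $t$ be the earliest of these three rounds, and concatenate the paths with a guard attaining $t$ in the middle one. All messages sent by the two outer guards up to and including round $t$ are fixed. Hence so is the execution strictly between them, up to the end of round $t$. This fixes the history of length $i+1$ of the middle guard. ∎

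*Proof of Lemma 6.* Consider the port-numbered trees on $[n]$ of maximum degree at most $2d$ in which $N'+1,\dots,n$ form, in this order, a path hanging from $N'$, each with port 1 leading to its predecessor. Such a tree is determined by the ordered adjacency lists of $1,\dots,N'$. So there are at most $(N'+2)^{N'^2}<n$ of them. By a union bound, we can fix the random bits of every identifier so that the algorithm succeeds on all of them. Let $\mathcal A$ be the resulting $k$-protocol.

For each $z\in[N]$, reserve its own block of $3^k+1$ identifiers in $\{N+1,\dots,N'-1\}$. Form a path $Q_z$ from this block, consisting of a path given by Lemma 7 with $i=k$, followed by one spare node. The new protocol runs $\mathcal A$, except that a leaf with identifier $z$ acts as if $Q_z$ were attached to it, and simulates $Q_z$ internally.

Let $T$ be a tree as in the statement, and attach $Q_z$ to each leaf $z$. Then extend one spare node by a path through all unused identifiers of $[n]$, in increasing order. This gives one of the trees on which $\mathcal A$ succeeds. The extension does not change the history of any guard, so it does not change the output of any node of $T$. Hence the new protocol colors $T$ properly. ∎

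### 3.2 A Local Simulation

Let $P=\{\pm1,\dots,\pm d\}$. A *system* $\mathcal S$ is a finite set $X$ together with sets of *arcs* $E_1,\dots,E_d\subseteq X^2$. We write $E_{-g}$ for the reverse of $E_g$. The *girth* of $\mathcal S$ is that of the undirected multigraph with one edge for each $g\in[d]$ and each arc of $E_g$. Loops and parallel edges count as cycles.

A *star* of $\mathcal S$ is a tuple $s=(s_0,(s_p)_{p\in P})$ with $(s_0,s_p)\in E_p$ for all $p\in P$. The system $\mathcal S^+$ has the stars as its elements, and
$$(s,s')\in E_g^+\iff s_g=s'_0\ \text{ and }\ s'_{-g}=s_0 .$$
Let $\mathcal S^{(r)}$ be the result of applying this operation $r$ times. If $X$ is a set of identifiers, the elements of $\mathcal S^{(r)}$ are radius-$r$ views in a $2d$-regular tree with ports named by $P$. Its arcs are the pairs of views of adjacent nodes.

Set $\omega_i=(2k)^{k-i}$ for $0\le i\le k$.

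**Lemma 8.** *Suppose that a $k$-protocol as in the conclusion of Lemma 6 exists. Let $\mathcal H$ be a system on $[N]$ of girth greater than $2\omega_0+1$. Then each element $v$ of $\mathcal H^{(k+1)}$ can be given a label in $[q]\times[\omega_0]^k$ and integers $1=\tau_1(v)<\dots<\tau_k(v)$ with the following property. If $(u,v)$ is an arc and $u,v$ have the same label, then $\tau_a(u)=\tau_b(v)$ for some $a\ne b$.*

A node cannot compute its true history from a bounded view. Instead, it will build a history that occurs in some finite tree of its own choosing, and keep this history consistent with those of its neighbors whenever it can.

*Proof.* Let $H_p$, for $p\in P$, be the arc sets of $\mathcal H$.

**Trees and branches.** An *$\mathcal H$-tree* is a finite tree whose nodes have identifiers in $[N]$ and whose ports have names in $P$, distinct at each node. An edge $uv$ named $p$ at $v$ must be named $-p$ at $u$, and must satisfy $(\mathrm{ID}(v),\mathrm{ID}(u))\in H_p$. We run the protocol on it by numbering the ports of each node in the order of their names.

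Since $\mathcal H$ has no loops or parallel edges, the identifiers along a path of an $\mathcal H$-tree form a non-backtracking walk in $\mathcal H$. So an $\mathcal H$-tree of diameter at most $2\omega_0+1$ has distinct identifiers, and the protocol colors it properly.

Let $h$ be a history of length $i$ with identifier $z$ and port set $P$. A *branch at $p$* is a rooted $\mathcal H$-tree whose root $r$ satisfies $(z,\mathrm{ID}(r))\in H_p$ and has one extra, dangling port named $-p$. Its *depth* is the number of nodes on a longest path from the root.

Run the protocol on the branch. Feed its dangling port with the messages that $h$ sends through $p$ in rounds $\tau_1(h),\dots,\tau_i(h)$, and with $\bot$ in all other rounds. The branch *explains* $h$ if, for every $j\le i$, what it sends through the dangling port in round $\tau_j(h)$ is what $h$ records at $p$. If $i<k$, what it sends in round $\tau_{i+1}(h)$ is its *answer*.

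What a branch sends in round $t$ depends only on what it was fed before round $t$. This gives two facts, the second by induction on the awake rounds.

- **(E)** If $h$ is explained by a branch at each port, and is extended by their answers, then these branches explain the extended history.
- **(G)** Let $v$ be a node of an $\mathcal H$-tree, or the root of a branch with some feed, and let $v$ have the identifier and ports of $h$. Suppose that each port of $v$ either leads to a branch explaining $h$, or is sent the messages recorded in $h$ in rounds $\tau_1(h),\dots,\tau_i(h)$. Then $v$ *follows* $h$, that is, its history of length $i$ is $h$.

**Depth bounds.** We must keep the branches shallow, so that identifiers remain distinct. For a history $h$ of length $i-1<k$, let $\mu_p(h)$ be the least depth of a branch at $p$ that explains $h$ and answers $\bot$. Set $\mu_p(h)=\infty$ if there is none.

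As a history grows, we define integers $\ell_0<\ell_1<\dots<\ell_k$. Let $\ell_0=1$. Given the prefix $h$ of length $i-1$, let $\ell_i$ be the least integer greater than $\ell_{i-1}$ such that
$$\mu_p(h)\notin(\ell_i,\ \ell_i+\omega_i]\qquad\text{for all }p\in P. \tag{1}$$
There are only $2d$ values to avoid, so $\ell_i\le\ell_{i-1}+1+2d\,\omega_i$. Since $\omega_{i-1}=(2d+2)\omega_i$, the sequence $\ell_i+\omega_i$ is non-increasing. Therefore
$$\ell_k+1\le\ell_i+\omega_i\le\omega_0+1\qquad\text{for all }i. \tag{2}$$

**The invariant.** The simulation has steps $0,\dots,k$, each taking one LOCAL round. Formally, the state after step $i$ is a function on $\mathcal H^{(i+1)}$, and statements about edges are statements about its arcs. All choices are made by fixed rules.

After step $i$, each node $v$ holds a history $h_v$ of length $i$, with its own identifier and port set $P$. We write $\tau_j(v)$ and $\ell_j(v)$ for the values determined by $h_v$. At each port, $v$ also holds a branch of depth at most $\ell_i(v)$ that explains $h_v$.

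Each edge is *live* or *frozen*, and its endpoints agree on which. A frozen edge stays frozen, and the two branches held for it never change again. For a live edge $uv$, the histories *match*, which means:

- $\tau_a(u)\ne\tau_b(v)$ for all distinct $a,b\le i$;
- for each $j\le i$, each of the two histories records on this edge the $j$-th message of the other if $\tau_j(u)=\tau_j(v)$, and $\bot$ otherwise.

For an edge $uv$, let $B(v\to u)$ be the branch made of a root with the identifier of $v$, together with the branches that $v$ currently holds for its $2d-1$ other edges.

**Claim.** *Suppose that $h_u$ and $h_v$ match.*

(a) *Suppose that they have length $i-1<k$, that $\tau_i(u)\le\tau_i(v)$, and that $\tau_a(u)\ne\tau_b(v)$ for all distinct $a,b\le i$. Then $B(v\to u)$ explains $h_u$. Its answer is the $i$-th message of $v$ if $\tau_i(u)=\tau_i(v)$, and $\bot$ otherwise.*

(b) *If they have length $k$, then $B(v\to u)$ explains $h_u$.*

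To see this, feed $B(v\to u)$ with the messages of $h_u$. The histories match, so the root follows $h_v$ by (G). In case (a), its awake rounds up to $\tau_i(v)$ are thus exactly $\tau_1(v),\dots,\tau_i(v)$, and this period contains $\tau_1(u),\dots,\tau_i(u)$. In case (b), its awake rounds are exactly $\tau_1(v),\dots,\tau_k(v)$. So in each relevant round $\tau_j(u)$, the root sends the $j$-th message of $v$ if $\tau_j(u)=\tau_j(v)$, and sends nothing otherwise. This proves the claim.

**The steps.** In step 0, each node learns the identifiers of its neighbors and uses them as branches of depth 1. All edges are live.

In step $i\ge1$, neighbors exchange their states. These determine $\tau_i$ and $\ell_i$. All live edges are then treated simultaneously, using the states from the end of step $i-1$. Name the endpoints of a live edge so that $\tau_i(u)\le\tau_i(v)$, and let $p$ be its name at $v$.

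1. If $\ell_i(u)\ne\ell_i(v)$, or if $\tau_a(u)=\tau_b(v)$ for some distinct $a,b\le i$, freeze the edge.
2. Otherwise, if $\tau_i(u)=\tau_i(v)$, then $u$ adopts $B(v\to u)$ as its branch for this edge, and $v$ adopts $B(u\to v)$.
3. Otherwise $\tau_i(u)<\tau_i(v)$, and $u$ adopts $B(v\to u)$. If $\mu_p(h_v)\le\ell_i(v)$, then $v$ adopts a branch of depth $\mu_p(h_v)$ that explains $h_v$ and answers $\bot$. If not, $v$ keeps its branch and the edge is frozen, *with $u$ keeping the branch it has just adopted*.

Finally, each node extends its history by the answers of its branches.

In cases 2 and 3, $B(v\to u)$ has depth at most $\ell_{i-1}(v)+1\le\ell_i(v)=\ell_i(u)$, and the same holds with $u$ and $v$ exchanged. So the depth bounds are preserved. The rest of the invariant follows from part (a) of the claim and from (E).

After step $k$, the label of $v$ consists of the color that the protocol outputs on $h_v$, together with $(\ell_1(v),\dots,\ell_k(v))$. By (2), it lies in $[q]\times[\omega_0]^k$.

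**Correctness.** Suppose that the endpoints of an edge $uv$ have the same label, and that $\tau_a(u)\ne\tau_b(v)$ for all distinct $a,b\le k$. Then the edge was not frozen in case 1.

Suppose that it was frozen in case 3 of step $i$, with $u$, $v$ and $p$ named as in that step. Let $h$ be the history of $v$ at the start of the step. Let $T$ be the $\mathcal H$-tree formed by $u$ and all its final branches. One of these is the branch that $u$ adopted for this edge in step $i$. Its root $v^*$ is a copy of $v$, and the branches below $v^*$ explain $h$.

In the execution on $T$, node $u$ follows its final history, by (G). As $u$ and $v$ are not staggered, $u$ is awake in round $\tau_j(v)$ only if $\tau_j(u)=\tau_j(v)$. The histories matched after step $i-1$. Hence, for $j<i$, what $u$ sends to $v^*$ in round $\tau_j(v)$ is what $h$ records. In round $\tau_i(v)$ it sends nothing. By (G) again, $v^*$ follows $h$.

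Consequently, the part of $T$ on the side of $u$ is a branch at $p$ that explains $h$ and answers $\bot$. By (2), its depth is at most
$$\ell_k(u)+1=\ell_k(v)+1\le\ell_i(v)+\omega_i .$$
Now (1) gives $\mu_p(h)\le\ell_i(v)$. So the edge was not frozen in this step, a contradiction.

The edge is therefore live after step $k$. Join $B(u\to v)$ and $B(v\to u)$ at their dangling ports. This gives an $\mathcal H$-tree of diameter at most $2\omega_0+1$. By part (b) of the claim and (G), the two roots follow $h_u$ and $h_v$. They are adjacent and output the same color, which contradicts the correctness of the protocol. ∎

### 3.3 Round Elimination with Unbounded Outputs

The wake-up times in Lemma 8 have no bounded range, so we cannot treat them as colors. We control their coincidences instead.

A *$C$-test* on a finite set $Z$ gives each $z\in Z$ a *tag* in $\{0,1\}^C$ and *values* $\phi_1(z),\dots,\phi_C(z)$, which are nonnegative integers. Shorter tags and lists of values are padded with zeros.

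Consider $d$ pairs $(z_g,z'_g)$, indexed by $g\in[d]$. Their *value graph* is the multigraph on the integers that has an edge of *type* $g$ between $\phi_a(z_g)$ and $\phi_a(z'_g)$, for each $g$ and $a$ such that these two values differ. A cycle, possibly of length two, is *rainbow* if its edges have distinct types. The pairs *pass* the test if $z_g$ and $z'_g$ have the same tag for every $g$, and the value graph has no rainbow cycle. We will use twice that a vertex whose edges all have the same type lies on no rainbow cycle.

A system is *$C$-rich* if, for every $C$-test on its elements, there are $x,y_1,\dots,y_d$ with $(x,y_g)\in E_g$ for all $g$ such that the pairs $(x,y_g)$ pass.

Let $\Gamma(C)=2^{C^2}$. The next lemma eliminates half a round.

**Lemma 9.** *Let $C\ge\max\{d,32\}$. Let $Z$ and $W$ be finite sets, with subsets $Z_g(w)\subseteq Z$ for $g\in[d]$ and $w\in W$. For every $C$-test $\Phi$ on $Z$, there is a $\Gamma(C)$-test $\Psi$ on $W$ with the following property. If the pairs $(w_g,w'_g)$ pass $\Psi$, and $z_g\in Z_g(w_g)$ for all $g$, then there are $z'_g\in Z_g(w'_g)$ such that the pairs $(z_g,z'_g)$ pass $\Phi$.*

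*Proof.* A *pattern* $(\beta,f)$ consists of a tag $\beta$ and a partial function $f$ from $[C]$ to the nonnegative integers. An element $z$ *fits* it if $z$ has tag $\beta$ and $\phi_a(z)=f(a)$ for all $a\in\operatorname{dom}f$.

Fix $g$ and $w$. Call a pattern *free* if, for every set $F$ of at most $2dC$ values, some $z\in Z_g(w)$ fits it and has $\phi_a(z)\notin F$ for all $a\notin\operatorname{dom}f$.

Start with the $2^C$ patterns of empty domain. Whenever a pattern is not free, take a set $F$ showing this. Replace the pattern by its at most $2dC^2$ extensions by a single assignment $a\mapsto t$, with $a\notin\operatorname{dom}f$ and $t\in F$. Each element of $Z_g(w)$ that fitted the old pattern fits a new one. Domains grow at each replacement, so the process ends with a list $\Lambda_g(w)$ of at most $J=2^C(2dC^2)^C$ free patterns. Every element of $Z_g(w)$ fits one of them.

We now define $\Psi$. For each $g\in[d]$ and $j\in[J]$, the tag of $w$ records whether $\Lambda_g(w)$ has a $j$-th pattern $(\beta,f)$ and, if so, records $\beta$ and $\operatorname{dom}f$. The value of $w$ in coordinate $(g,j,a)$ is $f(a)$, or 0 if this is undefined. As $C\ge\max\{d,32\}$, the numbers of bits and of coordinates are both at most
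$$dJ(2C+1)\le3C^2(4C^3)^C\le2^{C^2}.$$

Let $w_g,w'_g,z_g$ be as in the statement. Choose a pattern $(\beta_g,f_g)$ in $\Lambda_g(w_g)$ that $z_g$ fits. Since $w_g$ and $w'_g$ have the same tag, the pattern at the same position of $\Lambda_g(w'_g)$ has the form $(\beta_g,f'_g)$, with $\operatorname{dom}f'_g=\operatorname{dom}f_g$.

Choose $z'_1,\dots,z'_d$ in this order. At step $g$, let $F$ consist of

- the values of $z_{g'}$ for $g'\ne g$,
- the values of $z'_{g'}$ for $g'<g$, and
- the values of $f'_{g'}$ for $g'>g$.

Then $|F|\le2dC$. By freeness, some $z'_g\in Z_g(w'_g)$ fits $(\beta_g,f'_g)$ and has $\phi_a(z'_g)\notin F$ for all $a\notin\operatorname{dom}f'_g$. It has the same tag as $z_g$.

Consider an edge of type $g$ in the resulting value graph, coming from a coordinate $a$. If $a\notin\operatorname{dom}f_g$, then $\phi_a(z'_g)$ is not a value of $z_{g'}$ or $z'_{g'}$ for any $g'\ne g$. So the edge lies on no rainbow cycle. If $a\in\operatorname{dom}f_g$, the edge joins $f_g(a)$ and $f'_g(a)$. It is then also an edge of type $g$ in the value graph of the pairs $(w_g,w'_g)$ under $\Psi$. That graph has no rainbow cycle, so the pairs $(z_g,z'_g)$ pass $\Phi$. ∎

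**Lemma 10.** *Let $C\ge\max\{d,32\}$. If $\mathcal S$ is $\Gamma(\Gamma(C))$-rich, then $\mathcal S^+$ is $C$-rich.*

*Proof.* Let $X$ be the set of elements of $\mathcal S$, and let $\Phi$ be a $C$-test on its stars. Apply Lemma 9 with $W=X^2$ and
$$Z_g(u,x)=\{s: s_{-g}=u,\ s_0=x\}.$$
This gives a test $\Psi$ on $X^2$. Apply Lemma 9 again, to $\Psi$, with $W=X$ and with the sets $Z'_g(y)$ of arcs of $E_g$ ending at $y$. This gives a $\Gamma(\Gamma(C))$-test $\Theta$ on $X$.

By richness, there are arcs $(x,y_g)\in E_g$ such that the pairs $(y_g,x)$ pass $\Theta$; the order within a pair does not matter. Since $(x,y_g)\in Z'_g(y_g)$, there are arcs $(u_g,x)\in E_g$ such that the pairs $((u_g,x),(x,y_g))$ pass $\Psi$.

Let $s$ be the star with $s_0=x$, $s_g=y_g$ and $s_{-g}=u_g$. It belongs to $Z_g(u_g,x)$ for every $g$. So there are stars $s^g\in Z_g(x,y_g)$ such that the pairs $(s,s^g)$ pass $\Phi$. Finally, $s_g=s^g_0$ and $s^g_{-g}=s_0$, so $(s,s^g)\in E^+_g$. ∎

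We also need a rich system to start from.

**Lemma 11.** *For all $C\ge d$ and $L\ge2$, there is a $C$-rich system of girth greater than $L$ on a set $[N]$ with $\log^*N\le\log^*(C+L)+O(1)$.*

*Proof.* Fix a $C$-test on $[N]$. Call a tuple $(y_0,\dots,y_d)$ of distinct elements *good* if the pairs $(y_0,y_g)$ pass. Let $R=dC^2+d+1$ and $K=2^CR^{2^C}$. We first show that any $K$ elements contain a good tuple.

At least $R^{2^C}$ of them have the same tag. Among any $r^2$ elements, there are $r$ on which a given coordinate is constant or injective. Applying this to each coordinate leaves $R$ elements with the same tag, on which every coordinate is constant or injective.

From these, pick distinct $y_0,\dots,y_d$ in turn, so that the injective coordinates of $y_g$ avoid all values of $y_0,\dots,y_{g-1}$. Each choice excludes at most $dC^2+d<R$ elements. An edge of type $g$ in the value graph comes from an injective coordinate $a$, and its endpoint $\phi_a(y_g)$ is a value of no other element of the tuple. So there is no rainbow cycle, and the tuple is good.

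For $N\ge K$, it follows by averaging over $K$-subsets that a uniformly random tuple of $k=d+1$ distinct elements is good with probability at least $\varepsilon=K^{-k}$.

Draw $m=N\lceil\log^2N\rceil$ such tuples independently. Up to renaming of the values, there are at most $(2CN)^{CN}$ tests. So the probability that some test has at most $N$ good draws is at most
$$(2CN)^{CN}\,m^N e^{-\varepsilon(m-N)}. \tag{3}$$

A *short circuit* consists of $j$ distinct draws and $j$ distinct elements $x_1,\dots,x_j$, with $2\le j\le L$, such that the $i$-th of these draws contains $x_i$ and $x_{i+1}$, indices taken modulo $j$. A draw contains two given elements with probability at most $k^2/N^2$. So the expected number of short circuits is at most
$$\sum_{j=2}^L(mk^2/N)^j\le L\,\bigl(k^2\lceil\log^2N\rceil\bigr)^L. \tag{4}$$

Take $\log N$ to be a sufficiently large fixed polynomial in $C$, $L$ and $1/\varepsilon$. Then (3) is less than $1/2$, and (4) is at most $N/2$. Moreover $\log^*N\le\log^*(C+L)+O(1)$, since $1/\varepsilon$ is at most doubly exponential in $C$. By Markov's inequality, there is an outcome with at most $N$ short circuits in which every test has more than $N$ good draws.

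Delete one draw from each short circuit. For each remaining draw $(y_0,\dots,y_d)$ and each $g\in[d]$, put $(y_0,y_g)$ into $E_g$. Every test still has a good draw, so the system is $C$-rich.

The arcs of one draw share the endpoint $y_0$ and contain no cycle. A cycle therefore uses at least two draws, and its arcs from any one draw are consecutive. A cycle of length at most $L$ would thus give a short circuit, and none remains. ∎

### 3.4 Proof of Theorem 5

Let $C_0=32q^3$, let $C$ be the result of applying $\Gamma$ to $C_0$ exactly $2k+2$ times, and let $L=2\omega_0+1\le C$. Since $4\Gamma(t)^2\le2^{4t^2}$ for $t\ge1$, each application of $\Gamma$ increases $\log^*(4t^2)$ by at most one. Hence
$$\log^*C\le2k+\log^*q+O(1).$$

Lemma 11 gives a $C$-rich system $\mathcal H$ on $[N]$ of girth greater than $L$. With $N'=(3^k+2)N+1$, we have $\log^*(2^{N'^3})\le2k+\log^*q+O(1)$. So $n\ge2^{N'^3}$ if $c_0$ is large enough.

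Suppose that the excluded algorithm exists. Lemmas 6 and 8 give a label and rounds $\tau_1,\dots,\tau_k$ to each element of $\mathcal H^{(k+1)}$. Since $\omega_0\le2^{k^2}$, a label can be written with $q+k^3\le C_0$ bits. We thus obtain a $C_0$-test, with the labels as tags and the rounds as values.

By $k+1$ applications of Lemma 10, $\mathcal H^{(k+1)}$ is $C_0$-rich. So there are arcs $(x,y_g)$, one for each $g\in[d]$, that pass this test.

Fix $g$. The elements $x$ and $y_g$ have the same label, so Lemma 8 gives indices $a\ne b$ with $\tau_a(x)=\tau_b(y_g)$. Both sequences of rounds are strictly increasing and start at 1, so $a,b\ge2$. Coordinate $b$ then gives an edge of type $g$ between $\tau_b(x)$ and $\tau_b(y_g)=\tau_a(x)$.

We have found $d=k-1$ edges of distinct types on the $k-1$ vertices $\tau_2(x),\dots,\tau_k(x)$. They contain a cycle, and this cycle is rainbow. This contradicts the fact that the pairs $(x,y_g)$ pass the test. ∎

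## 4 Conclusion

Two ways of breaking symmetry in the SLEEPING model were known: shortening the identifiers, and using them as wake-up times. For $q\ge c'\Delta^2$ colors, we have shown that the better of the two is optimal up to an additive constant. On networks that are large enough compared to $\Delta$, Algorithm 1 is exactly optimal for $(\Delta+1)$-coloring.

Our lower bounds do not exceed $O(\log^*n)$, so they do not address the question in [9] about $\Omega(\log\log n)$ lower bounds. They suggest two other questions. On large networks, does $(\deg+1)$-list-coloring really need one more awake round than $(\Delta+1)$-coloring? And do maximal independent set and maximal matching also need $\Omega(\Delta)$ awake rounds when the bound must be independent of $n$?

## References

1. J. Augustine, W. K. Moses Jr., G. Pandurangan. Awake complexity of distributed minimum spanning tree. arXiv:2204.08385.
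2. A. Balliu, P. Fraigniaud, D. Olivetti, M. Rabie. Solving sequential greedy problems distributedly with sub-logarithmic energy cost. arXiv:2410.20499.
3. L. Barenboim, T. Maimon. Deterministic logarithmic completeness in the distributed sleeping model. DISC 2021.
4. S. Brandt. An automatic speedup theorem for distributed problems. PODC 2019.
5. S. Brandt, Y.-J. Chang, J. Grebík, C. Grunau, V. Rozhoň, Z. Vidnyánszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. ITCS 2022.
6. Y.-J. Chang, V. Dani, T. P. Hayes, Q. He, W. Li, S. Pettie. The energy complexity of broadcast. PODC 2018.
7. Y.-J. Chang, T. Kopelowitz, S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. SIAM J. Comput. 48(1), 2019.
8. S. Chatterjee, R. Gmyr, G. Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. PODC 2020.
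9. F. Dufoulon, P. Fraigniaud, M. Rabie, H. Zheng. Distributed coloring in the SLEEPING model. arXiv:2405.10058.
10. F. Dufoulon, G. Pandurangan, P. Robinson. Tight energy lower bounds for distributed graph algorithms. DISC 2026. arXiv:2608.18992.
11. P. Erdős. Graph theory and probability. Canad. J. Math. 11, 1959.
12. P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc. 35, 1960.
13. T. Fages, C. Johnen, M. Rabie. Introducing the self-stabilizing SLEEPING model. arXiv:2608.23044.
14. M. Fuchs, F. Kuhn. Distributed $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^*n)$ rounds. arXiv:2610.16575.
15. M. Göös, J. Hirvonen, J. Suomela. Linear-in-$\Delta$ lower bounds in the LOCAL model. Distributed Computing 30, 2017.
16. N. Linial. Locality in distributed graph algorithms. SIAM J. Comput. 21(1), 1992.
17. T. Maimon. Sleeping model: local and dynamic algorithms. arXiv:2112.05344.
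18. M. Naor. A lower bound on probabilistic algorithms for distributive ring coloring. SIAM J. Discrete Math. 4(3), 1991.
19. M. Szegedy, S. Vishwanathan. Locality based graph coloring. STOC 1993.
20. Nearly optimal awake complexity of self-stabilizing maximal matching. arXiv:2612.45678.
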